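# Interpreting Epsilon of Differential Privacy for Arbitrarily Correlated Records: the Exact Guessing Advantage over a Random Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing conversions from the $\epsilon$ of differential privacy (DP) to a probability of guessing restrict the dependence between records, or compare with an attacker who knows all the other records. We give an exact conversion for arbitrary priors, side information and per-record goals. Let $s_i$ be the probability of guessing a property of record $i$ from an $\epsilon$-DP release. Let $b_i$ be the best probability of guessing it without the release, from a random $p$-fraction of the other records. We prove that $\sum_{i=1}^n\Gamma(s_i,b_i)\le\epsilon(1-p)n$ for an explicit function $\Gamma$, and that this bound is asymptotically attained for every $\epsilon$, every $p$ and every profile of probabilities. This determines how many individuals a release can expose, and which $\epsilon$ is needed for a given average advantage. Approximate DP gives no such guarantee.

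## 1 Introduction

A data owner who has to choose $\epsilon$ wants to know what an attacker will find out. Laud and Pankova [13] answer this in terms of guessing. If an attribute can be guessed with probability $b$ before an $\epsilon$-DP release, then afterwards it can be guessed with probability at most

$$\beta_\epsilon(b)=\frac{be^\epsilon}{1-b+be^\epsilon}.\tag{1}$$

Here $b$ refers to an attacker who knows all the other records. For independent records this knowledge is useless, but for dependent records it can make (1) empty. Take a million random votes whose exact total is public. The other votes determine any given vote, so $b=1$. We cannot instead define $b$ through an attacker who knows no records. If all records are copies of one random bit, a noisy count raises the probability from $1/2$ to almost $1$.

In the second example, a few records would have revealed as much as the release. In the first, even 99% of the votes say little about a remaining vote. It is therefore natural to compare the release with a random sample that contains each of the other records with probability $p$, a baseline proposed by Gehrke, Lui and Pass [8].

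In this paper we determine exactly what $\epsilon$-DP guarantees relative to this baseline. Write $\mathrm{kl}(s\|q)=s\ln\frac sq+(1-s)\ln\frac{1-s}{1-q}$. For $s>b$, define

$$\Gamma_{\epsilon,p}(s,b)=\min_{b\le q\le\beta_\epsilon(b)}\big[\,p\,\mathrm{kl}(s\|q)+(1-p)\,\mathrm{kl}(b\|q)\,\big],\tag{2}$$

and put $\Gamma_{\epsilon,p}(s,b)=0$ for $s\le b$. The minimum is at $q=\min\{ps+(1-p)b,\ \beta_\epsilon(b)\}$. We usually omit the subscripts.

Raising the guessing probability of one individual from $b$ to $s$ costs $\Gamma(s,b)$, and an $\epsilon$-DP release on $n$ records has a total budget of $\epsilon(1-p)n$ (Theorem 1). In large databases, this budget can be spent in any way (Theorem 2). The limit $p\to1$ gives (1), and the limit $p\to0$ gives no protection, in line with the impossibility theorem of Dwork and Naor [6].

The result changes how $\epsilon$ has to be chosen. For independent records, a small advantage $\delta$ is ensured by $\epsilon\approx4\delta$. For arbitrary records, the largest value that ensures average advantage $\delta$ is $\epsilon\approx2\delta^2p/(1-p)$.

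## 2 Related Work

Choosing $\epsilon$ through guessing probabilities was proposed by Lee and Clifton [14], and extended to metrics and Boolean goals in [13]. Later bounds treat an attacker who knows all records but one [1], or many independent targets [20, 22]. The framework of Swanberg et al. [22] allows general per-record goals, but requires a product prior. Cohen et al. [4] discuss how the baseline of an attack should be defined.

With arbitrary dependence, a useful release cannot keep posteriors close to priors [6, 12]. Kasiviswanathan and Smith [11] therefore compare with a release computed without the target's record, which leaves inference through the other records unbounded. Ghosh and Kleinberg [9] bound such inference for positively affiliated and weakly dependent priors. Li et al. [15] study how it interacts with knowledge of some records.

The closest definition to ours is zero-knowledge privacy [8], where a simulator receives, for example, a random sample of the other records. It is a stronger requirement than DP, met by suitably designed mechanisms. We keep the standard definition of DP and ask how much of that protection every $\epsilon$-DP mechanism provides.

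An average advantage of $O(\sqrt{\epsilon/p})$ can be derived from the $O(\epsilon n)$ bound on mutual information [16], using the chain rule over randomly revealed coordinates as in [18]. That argument is not tight and does not recover (1). Our upper bound uses three known ideas: the output distribution of a private mechanism as a prior for learning [2], exponential reweighting [17], and the information that an output carries about sampling indicators [21]. Our construction uses additive secret sharing [3], soft covering [23], and a probabilistic form of the hypergraph covers of Hodkinson and Otto [10, 19]. To our knowledge, both the inequality and its converse are new.

## 3 Guessing Advantage and Random Samples

### 3.1 Definition of Advantage over a Sample

A database is an element $x$ of $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, and $d$ is the Hamming distance. All sets are finite. No upper bound below depends on their sizes, so numeric attributes may have any finite precision.

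**Definition 1 (Differential privacy).** A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr[\mathcal M(x)=o]\le e^{\epsilon d(x,x')}\Pr[\mathcal M(x')=o]$ for all $x,x'\in\mathcal X$ and all outputs $o$.

For another metric, in which changing one record moves the database by at most $R$, one replaces $\epsilon$ by $\epsilon R$. For several releases, one adds their parameters.

The database $X$ and the side information $E$ have an arbitrary joint distribution, called the prior. The coins of $\mathcal M$ are independent of both. The *goal* for record $i$ is a predicate $g_i(x_i,y_i)\in\{0,1\}$ that tells whether the guess $y_i$ is correct. This covers every Boolean expression over exact or approximate guesses of the attributes of that record.

**Definition 2 (Advantage over a sample).** An *attack* is a randomized map from $(\mathcal M(X),E)$ to a vector of guesses, and $s_i$ is the probability that its $i$-th guess is correct. Let $T$ contain each index other than $i$ with probability $p$, independently of everything else. The *baseline* $b_i$ is the largest probability of a correct guess for record $i$ from $(T,X_T,E)$. The *average advantage* is $\bar s-\bar b$, where bars denote averages over $i$.

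We call a choice of prior, goals, mechanism and attack an *instance*. Unlike the posterior bounds of [13], our probabilities are averaged over the output of the mechanism. Throughout, $\epsilon>0$ and $0<p<1$.

### 3.2 From Epsilon to Guessing Advantage

Fix an instance with an $\epsilon$-DP mechanism. Let $K(y\mid x)$ be the probability that the attack outputs the vector $y$ on the database $x$. We suppress its dependence on the side information. The kernel $K$ is $\epsilon$-DP, so its support does not depend on $x$, and we restrict $y$ to this support.

**Guessers built from the attack.** For $T\subseteq[n]$, let
$$m_T(y)=\min\{K(y\mid x'):x'_T=x_T\}.$$
Differential privacy gives

$$e^{-\epsilon(n-|T|)}K(y\mid x)\le m_T(y)\le K(y\mid x),\qquad m_T(y)\le m_{T\cup\{i\}}(y)\le e^\epsilon m_T(y).\tag{3}$$

For the last inequality, take a minimizer for $m_T(y)$ and change its $i$-th record to $x_i$.

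For $\theta\in[0,\infty)^n$, define the distribution
$$Q_T(y)=\frac{m_T(y)}{W_T}\exp\Big(\sum_{i\in T}\theta_i\,g_i(x_i,y_i)\Big),$$
where $W_T$ is the normalizing constant.

Now draw $(X,E)$ from the prior, put each index of $[n]$ into $T$ independently with probability $p$, and draw $Y\sim Q_T$. Let $z_i=g_i(X_i,Y_i)$ and
$$u_i=\Pr[z_i=1\mid i\in T],\qquad v_i=\Pr[z_i=1\mid i\notin T],\qquad\Psi(\theta)=\mathbf E\ln W_T.$$
Since $Q_T$ can be computed from $(T,X_T,E)$, we have $v_i\le b_i$ for every $\theta$.

**Three estimates of $\Psi$.** The first inequality in (3) and Jensen's inequality give

$$\Psi(\theta)\ge p\sum_i\theta_is_i-\epsilon(1-p)n.\tag{4}$$

Next, let $i\notin T$. Up to normalization, $Q_{T\cup\{i\}}$ is obtained from $Q_T$ by multiplying by $e^{\theta_iz_i}$ and by a factor in $[1,e^\epsilon]$. The odds of $z_i=1$ therefore grow by a factor of at most $e^{\epsilon+\theta_i}$, that is,
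$$Q_{T\cup\{i\}}(z_i=1)\le\beta_{\epsilon+\theta_i}\big(Q_T(z_i=1)\big).$$
The function $\beta_t$ is increasing and concave for $t\ge0$. Taking expectations, we get

$$\frac{\partial\Psi}{\partial\theta_i}=p\,u_i\le p\,\beta_{\epsilon+\theta_i}(b_i).\tag{5}$$

The third estimate uses the information that $Y$ carries about $T$. Let $h$ be the binary entropy, and put
$$J(u,v)=h(pu+(1-p)v)-p\,h(u)-(1-p)h(v).$$
If $T_i$ is the indicator of $i\in T$, then $I(T_i;z_i)=J(u_i,v_i)$. We have

$$
\begin{aligned}
p\sum_i\theta_iu_i-\Psi(\theta)&=\mathbf E\ln\frac{Q_T(Y)}{m_T(Y)}\ \ge\ \mathbf E\ln\frac{Q_T(Y)}{K(Y\mid X)}\ \ge\ I(T;Y\mid X,E)\\
&=I(T;Y,X,E)\ \ge\ \sum_iI(T_i;Y,X,E)\ \ge\ \sum_iJ(u_i,v_i).
\end{aligned}\tag{6}
$$

The second inequality holds because $K(\cdot\mid X)$ is a distribution that does not depend on $T$. The second line uses that the $T_i$ are independent of each other and of $(X,E)$.

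**Choosing the parameters.** Let $S=\{i:s_i>b_i\}$. For $i\in S$ we have $b_i>0$, since running the attack on a fixed database succeeds with probability at least $e^{-\epsilon n}s_i$. We may assume $s_i<1$: inequality (4) stays true when $s_i$ is decreased, and we can pass to the limit at the end.

For $i\in S$, let $q_i$ be the minimizer in (2), and define $w_i$ by $pw_i+(1-p)b_i=q_i$. Then $b_i<q_i<w_i\le s_i$. With $\operatorname{logit}t=\ln\frac t{1-t}$, put
$$\lambda_i=\operatorname{logit}w_i-\operatorname{logit}q_i,\qquad\theta_i=\operatorname{logit}s_i-\operatorname{logit}q_i,\qquad\Lambda_i(t)=\ln(1-q_i+q_ie^t).$$
These satisfy $0\le\lambda_i\le\theta_i$ and
$$\mathrm{kl}(w_i\|q_i)=\lambda_iw_i-\Lambda_i(\lambda_i),\qquad\mathrm{kl}(s_i\|q_i)=\theta_is_i-\Lambda_i(\theta_i).$$
For $i\notin S$, put $\lambda_i=\theta_i=0$.

The function $J$ is nonnegative, and it is convex because mutual information is convex in the channel. At $(w_i,b_i)$ its partial derivatives are $p\lambda_i$ and $(1-p)(\operatorname{logit}b_i-\operatorname{logit}q_i)<0$. Hence, for all $u$ and all $v\le b_i$,
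$$p\lambda_iu-J(u,v)\le p\lambda_iw_i-J(w_i,b_i)=p\Lambda_i(\lambda_i)-(1-p)\,\mathrm{kl}(b_i\|q_i).$$
Here we used $J(w_i,b_i)=p\,\mathrm{kl}(w_i\|q_i)+(1-p)\,\mathrm{kl}(b_i\|q_i)$. Applying (6) at the point $\lambda$ now gives
$$\Psi(\lambda)\le\sum_{i\in S}\big[p\Lambda_i(\lambda_i)-(1-p)\,\mathrm{kl}(b_i\|q_i)\big].$$

We move from $\lambda$ to $\theta$ one coordinate at a time. If $\theta_i>\lambda_i$, then $w_i<s_i$, so $q_i=\beta_\epsilon(b_i)$. When that coordinate has value $t$, (5) bounds the derivative by $p\beta_{\epsilon+t}(b_i)=p\beta_t(q_i)=p\Lambda_i'(t)$. Therefore
$$\Psi(\theta)\le\sum_{i\in S}\big[p\Lambda_i(\theta_i)-(1-p)\,\mathrm{kl}(b_i\|q_i)\big].$$
Comparing with (4), we obtain
$$\sum_{i\in S}\big[p\,\mathrm{kl}(s_i\|q_i)+(1-p)\,\mathrm{kl}(b_i\|q_i)\big]\le\epsilon(1-p)n.$$
This proves the first half of our result.

**Theorem 1.** *For every prior, all goals, every $\epsilon$-DP mechanism on $n$ records, every attack and every $p\in(0,1)$,*
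$$\sum_{i=1}^n\Gamma_{\epsilon,p}(s_i,b_i)\le\epsilon(1-p)n.$$

By Pinsker's inequality, $\Gamma(s,b)\ge2p\,(s-\beta_\epsilon(b))_+^2$. Letting $p\to1$ thus recovers (1) for each individual.

## 4 Construction of the Worst Databases

We now show that Theorem 1 cannot be improved. Fix $k$ pairs with $0<\hat b_j\le\hat s_j<1$ and

$$\sum_{j=1}^k\Gamma_{\epsilon,p}(\hat s_j,\hat b_j)<\epsilon(1-p)k.\tag{7}$$

The database will have $n=kr$ records, in groups $G_1,\dots,G_k$ of size $r$. There is no side information. All limits in this section are for $r\to\infty$.

Substituting $q=\beta_\lambda(b)$ into (2) gives, for $s\ge b$ and $c=ps+(1-p)b$,

$$\Gamma_{\epsilon,p}(s,b)=p\,\mathrm{kl}(s\|b)-\max_{0\le\lambda\le\epsilon}\big[\lambda c-\ln(1-b+be^\lambda)\big].\tag{8}$$

The maximum is at most $\epsilon p$, because $\ln(1-b+be^\lambda)\ge\lambda b$.

By continuity, we can choose $0<\epsilon_0<\epsilon_1<\epsilon$ and $\eta>0$ such that $2\eta<(1-p)\min_j\hat b_j$ and

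$$\eta+\sum_j\Gamma_{\epsilon_0,p}(\hat s_j,\hat b_j)<\epsilon_0\zeta k,\qquad\text{where }\zeta=1-p-3\eta.\tag{9}$$

Set
$$\kappa=p\sum_j\mathrm{kl}(\hat s_j\|\hat b_j),\qquad N=\lceil e^{r(\kappa+\eta)}\rceil,$$
$$c_j=p\hat s_j+(1-p)\hat b_j,\qquad\tau_j=r\big((1-p)\hat b_j-2\eta\big).$$

### 4.1 The Prior

Each individual has $N$ binary attributes, and the attacker has to name one that equals $1$. One hidden attribute is more common than the others.

Formally, draw $Y$ uniformly from $[N]$. Then draw a binary $N\times n$ matrix $Z$ with independent entries. For $i\in G_j$, the entry $Z_{yi}$ has mean $\hat s_j$ if $y=Y$, and mean $\hat b_j$ otherwise. A guess $y$ for record $i$ is correct if $Z_{yi}=1$.

Let $H_j(y,U)$ be the number of ones of row $y$ in the columns $U\cap G_j$. Call $U\subseteq[n]$ *large* if, for some $j$, row $Y$ has more than $r(p\hat s_j+\eta)$ ones or more than $r(p(1-\hat s_j)+\eta)$ zeros in $U\cap G_j$. For each nonempty $U$, define a secret $\sigma_U$ with two parts:

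1. the value $Y$ if $U$ is large, and $\bot$ otherwise;
2. the table of truncated counts $\min\{H_j(y,U^c),\tau_j\}$, for all $y$ and $j$.

Encode $\sigma_U$ in a finite abelian group. Split it into uniformly random shares that sum to $\sigma_U$, one for each member of $U$, independently for different $U$. Record $i$ consists of column $i$ of $Z$ and all shares given to $i$.

The shares held by a set $T$ reveal exactly the secrets $\sigma_U$ with $U\subseteq T$. We will see that they do not help a random sample, but force databases with different $Y$ to be far apart.

### 4.2 The Baseline

Fix $i\in G_j$. With probability $1-o(1)$, the sample $T$ has $pr\pm r^{2/3}$ elements in each group. Fix such a $T$. With probability $1-o(1)$ it is not large, and then none of its subsets is large.

For $U\subseteq T$ and every group $a$,
$$\min\{H_a(y,U^c),\tau_a\}=\min\big\{H_a(y,T\setminus U)+\min\{H_a(y,T^c),\tau_a\},\ \tau_a\big\}.$$
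So, up to an error $o(1)$, the sample can be simulated from $V=(V_y)_{y\in[N]}$, where
$$V_y=\Big(Z_{y,T},\ \big(\min\{H_a(y,T^c),\tau_a\}\big)_{a\le k}\Big).$$

Let $P_1$ and $P_0$ be the laws of $(V_y,Z_{yi})$ for the hidden row and for an ordinary row, and let $L=P_1/P_0$. Under $P_1$, with probability $1-o(1)$, the likelihood ratio of $Z_{y,T}$ is at most $e^{r(\kappa+\eta/2)}$ and all truncated counts equal their thresholds. The latter event is independent of $Z_{y,T}$. Together with either value of $Z_{yi}$, it has $P_0$-probability bounded away from zero. Hence $P_1(L>B)=o(1)$ for some $B=O(e^{r(\kappa+\eta/2)})$.

Compare our model with the model in which all rows are ordinary. The likelihood ratio of $(V_y,Z_{yi})_{y\in[N]}$ is $\frac1N\sum_yL_y$. Truncating $L$ at $B$ and bounding the variance gives
$$\mathbf E_0\Big|\frac1N\sum_yL_y-1\Big|\le2P_1(L>B)+\sqrt{B/N}=o(1).$$
It therefore suffices to bound the guessing probability when all rows are ordinary.

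In that model the rows are independent. Put $\ell=|G_j\setminus T|$ and $H=H_j(y,T^c)\sim\mathrm{Bin}(\ell,\hat b_j)$. By symmetry,
$$\Pr[Z_{yi}=1\mid V]=\mathbf E\big[H\mid\min\{H,\tau_j\}\big]/\ell.$$
If $H<\tau_j$, this is at most $\tau_j/\ell\le\hat b_j$ for large $r$. Otherwise it is at most $\hat b_j/\Pr[H\ge\tau_j]=\hat b_j+o(1)$. These bounds hold for every $y$ and every value of $V$, so

$$b_i\le\hat b_j+o(1).\tag{10}$$

### 4.3 Distances between Databases

For $y\ne Y$, define
$$D(y)=\zeta n+\sum_j\big(rc_j-H_j(y,[n])\big)_+.$$
Call $(Y,Z)$ *good* if $H_j(Y,[n])\ge r(\hat s_j-\eta)$ for all $j$, and

$$\sum_{y\ne Y}e^{-\epsilon_0\min\{n,D(y)\}}\le1.\tag{11}$$

We check that $(Y,Z)$ is good with probability $1-o(1)$. The first condition follows from the law of large numbers. For the second, if $H\sim\mathrm{Bin}(r,\hat b_j)$ and $0\le\lambda\le\epsilon_0$, then
$$\mathbf E\,e^{-\epsilon_0(rc_j-H)_+}\le\mathbf E\,e^{\lambda(H-rc_j)}=\exp\big(-r[\lambda c_j-\ln(1-\hat b_j+\hat b_je^\lambda)]\big).$$
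Choosing the best $\lambda$ in each group and using (8) and (9), we get
$$\mathbf E\sum_{y\ne Y}e^{-\epsilon_0D(y)}\le2\exp\Big(r\Big[\eta+\sum_j\Gamma_{\epsilon_0,p}(\hat s_j,\hat b_j)-\epsilon_0\zeta k\Big]\Big)=o(1).$$
The bound on the maximum in (8), together with (9), gives $\kappa+\eta<\epsilon_0k$. So also $Ne^{-\epsilon_0n}=o(1)$. By Markov's inequality, (11) holds with probability $1-o(1)$.

From now on we condition the prior on being good, which preserves (10). Let the *class* $C_y$ be the set of databases that can arise from a good pair with hidden row $y$. The distance to an empty class is $\infty$.

Let $x$ arise from a good $(Y,Z)$, and $x'$ from a good $(y,Z')$ with $y\ne Y$. Suppose that they agree on a nonempty set $U$. Then they have the same columns in $U$ and the same secret $\sigma_U$.

The first part of this secret is $Y$ or $\bot$, so $U$ is not large for $x'$. By goodness, row $y$ of $Z'$ then has at least $r((1-p)\hat s_j-2\eta)\ge\tau_j$ ones in $G_j\setminus U$. The second part of the secret shows that row $y$ of $Z$ also has at least $\tau_j$ ones there. Counting the zeros and ones of row $y$ in $U\cap G_j$, we obtain
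$$
\begin{aligned}
|U\cap G_j|&\le r\big(p(1-\hat s_j)+\eta\big)+\min\big\{r(p\hat s_j+\eta),\ H_j(y,[n])-\tau_j\big\}\\
&\le r(p+3\eta)-\big(rc_j-H_j(y,[n])\big)_+,
\end{aligned}
$$
where $H_j$ refers to $Z$. Summing over $j$ gives $n-|U|\ge D(y)$.

Allowing for empty agreement, we have $d(x,C_y)\ge\min\{n,D(y)\}$. Thus distinct classes are at distance at least $\zeta n$, and by (11),

$$\sum_ye^{-\epsilon_0d(x,C_y)}\le2\qquad\text{for every }x\text{ in the support of the prior}.\tag{12}$$

### 4.4 The Mechanism

A DP mechanism must also handle inputs outside the support of the prior. Such an input could combine records of many databases and be close to too many classes. The following lemma, proved in App. A, removes this problem.

**Lemma 1.** *For any distribution on $\mathcal X$, one can append random tags from finite sets to the records so that the following hold.*

1. *For every $T$, the law of the tags in $T$ given $X=x$ depends only on $x_T$.*
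2. *For every word $w$ over the tagged alphabets, there is a list of at most $n$ databases in the original support with this property: if $w$ agrees on a set $U$ with a possible tagging of a database $x'$ in the support, then $x'$ agrees on $U$ with a database in the list.*

We apply the lemma to our prior, and let the goals ignore the tags. By the first property, the baselines do not change. Let $\tilde C_y$ be the set of possible taggings of databases in $C_y$. By the second property, for each $y$ there is an $x$ in the list of $w$ with $d(w,\tilde C_y)\ge d(x,C_y)$. So (12) gives

$$\sum_ye^{-\epsilon_0d(w,\tilde C_y)}\le2n\qquad\text{for every word }w.\tag{13}$$

Let $\psi(t)=1/(1+e^{\epsilon_1(t-\sqrt n)})$. Both $\ln\psi$ and $\ln(1-\psi)$ are $\epsilon_1$-Lipschitz. On input $w$, the mechanism outputs each $y\in[N]$ with probability $\psi(d(w,\tilde C_y))$, and $\bot$ with the remaining probability.

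We verify that this is well defined and $\epsilon$-DP. Let $\rho(w)$ be the distance to a nearest class. All other classes are at distance at least $\zeta n/2$. By (13), their total probability is at most
$$2n\,e^{\epsilon_1\sqrt n-(\epsilon_1-\epsilon_0)\zeta n/2}=e^{-\Omega(n)}.$$
On the other hand, $1-\psi(\rho(w))\ge\frac12e^{-\epsilon_1\sqrt n}$. The probability of $\bot$ is therefore $(1-\psi(\rho(w)))(1-o(1))$, uniformly in $w$, and it is positive.

Changing one record changes $\rho$ and each distance to a class by at most $1$. It thus changes every output probability by a factor of at most $e^{\epsilon_1}(1+o(1))$, which is below $e^\epsilon$ for large $r$.

On a database drawn from the prior, the mechanism outputs $Y$ with probability $\psi(0)=1-o(1)$. The attack uses the output as its guess for every record, so $s_i\ge\hat s_j-o(1)$ for $i\in G_j$. Since (7) is strict, we can remove the $o(1)$ terms by starting with slightly larger $\hat s_j$ and slightly smaller $\hat b_j$. This proves the converse of Theorem 1.

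**Theorem 2.** *Let $0<\hat b_j\le\hat s_j<1$ for $j\in[k]$, and suppose that $\sum_j\Gamma_{\epsilon,p}(\hat s_j,\hat b_j)<\epsilon(1-p)k$. For every sufficiently large $r$, there is an instance with $k$ groups of $r$ records and an $\epsilon$-DP mechanism in which every record $i$ of group $j$ has $b_i\le\hat b_j$ and $s_i\ge\hat s_j$.*

## 5 Choosing Epsilon

We first note that $\Gamma$ is jointly convex. The minimum in (2), considered for all $s$, is convex in $s$ and vanishes at $s=b$. Hence $\Gamma(s,b)$ is the minimum of the jointly convex function $p\,\mathrm{kl}(s'\|q)+(1-p)\,\mathrm{kl}(b\|q)$ under the convex constraints $s'\ge s$ and $b\le q\le\beta_\epsilon(b)$. As $\Gamma$ is nonnegative and vanishes for $s\le b$, it is also nondecreasing in $s$ and nonincreasing in $b$.

Below, suprema over instances range over all $n$ and all $\epsilon$-DP mechanisms.

**Corollary 1 (Exposed individuals).** *Let $0<b<s<1$. The supremum over instances of the fraction of records with $b_i\le b$ and $s_i\ge s$ equals*
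$$\min\Big\{1,\ \frac{\epsilon(1-p)}{\Gamma(s,b)}\Big\}.$$

*Proof.* The upper bound follows from Theorem 1 and monotonicity. For the lower bound, apply Theorem 2 with some pairs equal to $(s,b)$ and the others equal to $(b,b)$. ∎

**Corollary 2 (Average advantage).** *Every instance satisfies $\Gamma(\bar s,\bar b)\le\epsilon(1-p)$. The supremum of the average advantage over instances is*
$$\delta^*(\epsilon,p)=\sup\{s-b:\Gamma(s,b)\le\epsilon(1-p)\}\ \le\ \tanh\frac\epsilon4+\sqrt{\frac{\epsilon(1-p)}{2p}}.$$
*For fixed $p$ and $\delta\to0$, the largest $\epsilon$ with $\delta^*\le\delta$ is $(2+o(1))\,\delta^2p/(1-p)$.*

*Proof.* The first claim follows from Theorem 1 and Jensen's inequality. If $s>b$ and $\Gamma(s,b)\le\epsilon(1-p)$, then by convexity any decrease of $s$ makes the inequality strict. Theorem 2 with $k=1$ then gives the supremum.

For the minimizer $q$ in (2), Pinsker's inequality gives $2p(s-q)^2\le\Gamma(s,b)$. Also $q-b\le\max_t(\beta_\epsilon(t)-t)=\tanh(\epsilon/4)$. This proves the displayed bound. Conversely, taking $q=b$ gives

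$$\Gamma(\tfrac12+\gamma,\tfrac12)\le p\,\mathrm{kl}(\tfrac12+\gamma\,\|\,\tfrac12)=p\big(2\gamma^2+O(\gamma^4)\big).\tag{14}$$

Hence $\delta^*\sim\sqrt{\epsilon(1-p)/(2p)}$ as $\epsilon\to0$. ∎

The guarantee can also be stated without a prior.

**Corollary 3 (One simulator for all databases).** *For all goals and every attack on an $\epsilon$-DP mechanism, there is a simulator that guesses each record from the side information and a $p$-sample of the other records, with the following property. On every database and every value of the side information, its expected fraction of correct guesses is at least that of the attack minus $\delta^*(\epsilon,p)$.*

*Proof.* Consider the finite zero-sum game in which one player chooses $(x,e)$ and the other chooses a deterministic simulator. The payoff is the expected fraction of correct guesses of the attack minus that of the simulator. A mixed strategy of the first player is a prior, so the value is at most $\delta^*$ by Corollary 2. The minimax theorem gives the required randomized simulator. ∎

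Finally, we compare a DP release with publishing each record in the clear with probability $p$. Counting published records as correctly guessed, such a publication gives average success $p+(1-p)\bar b$.

**Corollary 4 (Epsilon as a sampling rate).** *Fix $c>0$, let $p=c\,\epsilon^{1/3}$, and let $\epsilon$ be sufficiently small. If $c>2^{1/3}$, then every instance with $\bar b\le1/2$ has $\bar s\le p+(1-p)\bar b$. If $c<2^{1/3}$, then some instance with $\bar b\le1/2$ violates this inequality.*

*Proof.* The inequality holds whenever $\bar s-\bar b\le p/2=c\,\epsilon^{1/3}/2$. Corollary 2 bounds the advantage by $(1+o(1))\epsilon^{1/3}/\sqrt{2c}$, which suffices if $c^3>2$. If $c^3<2$, then (14) and Theorem 2 give an instance with all $b_i\le1/2$ and all $s_i>1/2+p/2$. ∎

## 6 Examples

### 6.1 Baseline of one half

Suppose that a sample allows guessing with probability at most $1/2$ on average. The table gives the exact supremum of $\bar s$ over all instances, rounded to two digits.

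| | $p=0.5$ | $p=0.9$ | $p=0.99$ | $p\to1$ |
|---|---|---|---|---|
| $\epsilon=0.1$ | 0.74 | 0.60 | 0.55 | 0.52 |
| $\epsilon=1$ | 1 | 0.91 | 0.79 | 0.73 |

For $\epsilon=0.1$ and $p=0.9$, Corollary 1 shows that the largest fraction of individuals that can be raised from $0.5$ to $0.99$ is about $1.9\%$.

### 6.2 Votes with a public total

Consider $n=10^6$ independent uniform bits, and let $E$ be their sum. If $\ell$ bits, including the target, are outside the sample, then the best guess succeeds with probability at most $\frac12+\frac1{2\sqrt\ell}$. Since $\mathbf E[1/\ell]\le1/(n(1-p))$, the choice $p=0.999$ gives $\bar b\le0.516$. For $\epsilon=1$ we get
$$\bar s\le\beta_1(0.516)+\sqrt{\frac{1-p}{2p}}<0.77.$$
The bound (1) gives $1$ here, and $0.73$ when the total is not public.

### 6.3 Records of one bit

The records in Sec. 4 are very large. However, an advantage of order $\sqrt{\epsilon/p}$ already occurs for exact guessing of one-bit records.

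Let $\epsilon\le p\le1/8$, $\ell=\lceil40/\epsilon\rceil$ and $\gamma=\frac1{27}\sqrt{\epsilon/p}$. Let $m=k\ell$ for an even $k\to\infty$. Draw $u\in\mathbb F_2^k$ and $v\in\mathbb F_2^{m/2-k}$ uniformly. The first $m$ records form the word $Au+Bv$. The other $m$ records form $k$ blocks of size $\ell$, and each bit of block $j$ independently equals $u_j$ with probability $\frac12+\gamma$.

For uniformly random matrices $A$ and $B$, a union bound shows that distinct pairs $(u,v)$ give words at distance at least $m/10$, with probability $1-o(1)$. Any fixed set of at most $m/6$ rows of $B$ is linearly independent with probability $1-o(1)$. We can therefore fix $A$ and $B$ with the distance property so that, for all but an $o(1)$ measure of targets $i$ and samples $T$, the first-half records in $T\cup\{i\}$ are uniform and independent of $u$.

The sampled bits of block $j$ have relative entropy at most $p(\ell-1)\cdot9\gamma^2<1/2$ between the two values of $u_j$. Their total variation distance is thus at most $1/2$. So the average baseline is at most $\frac12+o(1)$ in the first half, and at most $\frac12+\frac\gamma2+o(1)$ in the second.

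The exponential mechanism [17] outputs $u'$ with probability proportional to $e^{-\epsilon t/2}$, where $t$ is the distance from the first half to $Au'+\operatorname{im}B$. It is $\epsilon$-DP, and it errs with probability at most $2^ke^{-\epsilon m/20}=o(1)$. Guessing $u'_j$ in block $j$, and at random in the first half, gives average advantage at least $\gamma/4-o(1)$.

## 7 Conclusion

We have found the exact relation between $\epsilon$ and guessing advantage over a random sample, with no assumption on the dependence between records. The guarantee concerns the population: particular individuals can be exposed, and Corollary 1 says how many. It relies on pure DP, as App. B shows.

Exactness is proved over all record alphabets. For one-bit records we have matched only the order of the advantage, in the range of Sec. 6.3, and the exact region for a fixed alphabet remains open. Our guessers are also not claimed to be efficient.

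## A Tagging the Records

We prove Lemma 1. A *symbol* is a pair $(i,a)$ such that record $i$ takes the value $a$ with positive probability. A set of symbols is *consistent* if some database in the support contains all of them. Two distinct symbols are *adjacent* if they form a consistent pair.

One round of tagging makes the following choices independently, given the database $x$. The first device is due to Hodkinson and Otto [10].

- **Inconsistent sets.** For each inconsistent set $W$ of symbols, $x$ contains at most $|W|-1$ of them. Give these distinct labels from $\{1,\dots,|W|-1\}$, by a uniformly random injection.
- **Induced cycles.** For each induced cycle of at least four symbols, fix one special edge in advance. The database $x$ contains at most two symbols of the cycle, and if it contains two, they form an edge. Give each of them a uniform bit. If there are two, the bits are opposite on the special edge and equal on any other edge.

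The tag of record $i$ lists all labels and bits given to $(i,x_i)$. A uniform injection restricts to a uniform injection, and each single bit is uniform. Hence the law of the tags in $T$ depends only on $x_T$.

We perform $2^n$ rounds, applying each to the distribution produced by the previous one. The tagged alphabets consist of the values that occur with positive probability. The first property of the lemma follows by induction on the rounds.

For the second property, fix a word $w$. Let $w^{(l)}$ be obtained by deleting the tags of all rounds after the $l$-th. Let $\mathcal K_l$ be the family of sets $U\subseteq[n]$ on which the symbols of $w^{(l)}$ are consistent after $l$ rounds. Then
$$\mathcal K_0\supseteq\mathcal K_1\supseteq\dots\supseteq\mathcal K_{2^n}\ni\emptyset.$$
Since $|\mathcal K_0|\le2^n$, we have $\mathcal K_l=\mathcal K_{l+1}$ for some $l$. Let $G$ be the graph on $[n]$ whose edges are the pairs in $\mathcal K_l$.

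*Every clique $U$ of $G$ belongs to $\mathcal K_l$.* Otherwise the symbols of $w^{(l)}$ on $U$ form an inconsistent set $W$. By the pigeonhole principle, two of them carry the same label for $W$ in $w^{(l+1)}$. This pair is not in $\mathcal K_{l+1}$, although it is an edge of $G$.

*The graph $G$ has no induced cycle of length at least four.* Such a cycle would give an induced cycle of symbols of $w^{(l)}$. All its edges belong to $\mathcal K_{l+1}$. Its bits in $w^{(l+1)}$ would therefore differ across exactly one edge of the cycle, which is impossible.

A graph on $n$ vertices with no induced cycle of length at least four has at most $n$ maximal cliques [7]. Each maximal clique of $G$ belongs to $\mathcal K_l\subseteq\mathcal K_0$. For each one, put into the list a database of the original support that agrees with $w^{(0)}$ on it.

Suppose that $w$ agrees on $U$ with a possible tagging of $x'$. Then $U\in\mathcal K_{2^n}\subseteq\mathcal K_l$, so $U$ lies in a maximal clique. The listed database for that clique agrees with $w^{(0)}$, and hence with $x'$, on $U$. ∎

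## B Approximate Differential Privacy

A mechanism is $(\epsilon,\xi)$-DP if $\Pr[\mathcal M(x)\in O]\le e^\epsilon\Pr[\mathcal M(x')\in O]+\xi$ for all sets $O$ whenever $d(x,x')=1$. Laud and Pankova [13] leave open a generic conversion for this notion. With the sample baseline and arbitrary priors, even an exponentially small $\xi$ permits complete disclosure. The mechanism below follows the propose-test-release idea of [5].

**Proposition 1.** *For all $\epsilon>0$ and $p\in(0,1)$, there are $c>0$ and instances with $n\to\infty$ records and $(\epsilon,e^{-cn})$-DP mechanisms in which all $b_i\le\frac12+o(1)$ and all $s_i\ge1-o(1)$.*

*Proof.* Draw $a\in\{0,1\}^n$ uniformly. Record $i$ contains the bit $a_i$, which is to be guessed. For each $U$ with $|U|\ge(1+p)n/2$, share the whole vector $a$ additively among the records in $U$. With probability $1-o(1)$, the sample contains no such set, so $b_i\le\frac12+o(1)$.

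Let $C_a$ be the set of databases arising from $a$, and put $\Delta=(1-p)n/4$. Distinct classes are at distance more than $2\Delta$. Define $\psi$ as in Sec. 4.4, with $\epsilon$ in place of $\epsilon_1$. If $d(w,C_a)\le\Delta$ for some $a$, which is then unique, output $a$ with probability $\psi(d(w,C_a))$. In all other cases output $\bot$. The attack that uses the output as its vector of guesses has $s_i\ge\psi(0)=1-o(1)$.

Consider two inputs that differ in one record. If both are within $\Delta$ of the same class, their output probabilities differ by a factor of at most $e^\epsilon$. Otherwise, each is at distance more than $\Delta-1$ from every class. Both then give $\bot$, except with probability at most $\psi(\Delta-1)=e^{-\Omega(n)}$. ∎
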